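# One Training Dynamics for Wide, Deep Stacks of Smooth Blocks with Gradient Norm Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient norm equality has been proposed as the principle shared by the techniques that make deep networks trainable. It is a property of the initialization. We prove that at large depth it also determines training. Stack $L$ independent copies of a fixed block, which may be any finite acyclic graph of Gaussian or orthogonal layers and smooth operations. Shortcuts, convolutions and per-example normalization are allowed. Suppose that the block has a stable variance fixed point, preserves gradient norms in one dominant mode, is nonlinear, and has positive spectrum variance. Scale the input, the output and the learning rate by explicit powers of $L$. Then, as the width and afterwards $L$ tend to infinity, any fixed number of gradient steps converges to the solution of one system of polynomial differential equations. Features are learned in this limit, and the equations contain no parameter of the block. The block fixes only the norm on inputs and three constants that serve as units. One of these is its second spectrum-moment, which turns out to set the strength of feature learning. All three obey modular rules for serial and parallel connections. ReLU and batch normalization are not covered.

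## 1 Introduction

Very deep networks are trained with the help of many different devices, such as tuned initial variances, orthogonal weights, normalization and shortcuts. Chen et al. (2020) [1] argue that all of them serve one purpose, which is to keep the gradient norm equal across layers. They describe a block with Jacobian $J$ by two *spectrum-moments*, the mean $\phi$ and the variance $\varphi$ of the eigenvalues of $JJ^T$. They give rules that compute both through serial and parallel connections, and they ask for $\phi\approx1$ and $\varphi\approx0$.

Their analysis concerns random weights, while its purpose is to explain training. This raises a question: *if two different architectures both have gradient norm equality, do they learn in the same way?*

There are reasons to expect that they do not. Once features move, forward and backward signals become correlated through every weight matrix. The infinite-width description of this effect is a nonlinear stochastic recursion that depends on the whole activation function, the weight ensemble and the wiring.

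In this paper, we show that at large depth almost all of this dependence disappears.

**Universality.** For every smooth, nondegenerate block with gradient norm equality in the sense of Definition 3.1, suitably scaled gradient descent converges to the same equations (Theorem 4.1). The block does not change with depth. Its activations are not made nearly linear and its branches are not shrunk.

**Modularity.** The block sets the units through three numbers $\kappa,\beta,\theta$. We identify $\kappa$ with the second spectrum-moment (Theorem 4.2), and we extend the multiplication and addition rules of [1] to $\beta$ and $\theta$ (Proposition 4.3). This gives formulas that transfer hyper-parameters between architectures. We verify the prerequisites for tanh networks of three kinds: fully connected, convolutional with zero padding, and residual with normalization.

**Exact predictions.** We solve the first gradient step in closed form and show that it changes the geometry of the features (Section 7).

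The width tends to infinity before the depth, and the number of steps is fixed. The input layer and the readout are scaled with depth and are not trained.

Throughout, $\langle A,B\rangle=\operatorname{Tr}(A^TB)$, $\|x\|_R^2=\operatorname{Tr}(xRx^T)$, and $\circ$ is the entrywise product.

## 2 Related Work

### 2.1 Theories of Initialization

**Order-to-Chaos Transition.** Poole et al. (2016) [2] and Schoenholz et al. (2017) [3] identify $\phi=1$ as a critical point. Hayou et al. (2019) [4] show that, for smooth activations, squared distances between inputs then decay like the reciprocal of the depth. Xiao et al. (2020) [5] study the tangent kernel at this point. Tamai et al. (2023) [6] describe the universal scaling of signal propagation near it. Before any training, our equations reduce to this known behavior.

**Jacobian Spectra.** Pennington et al. (2018) [7] compute Jacobian spectra with free probability, and Yang (2020) [8] proves the required freeness for Gaussian weights. The rules for $\phi$ and $\kappa$ in Proposition 4.3 are those of [1].

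### 2.2 Theories of Training

**Infinite Width.** Yang & Hu (2021) [9] and Bordelon & Pehlevan (2022) [10] describe feature learning at fixed depth. Our Lemma A.1 is a result of this type and is not claimed as new in substance. Its proof uses the conditioning method of Bolthausen (2014) [11] and Bayati & Montanari (2011) [12], in the form developed for orthogonal matrices by Rangan et al. (2019) [13].

**Infinite Depth.** Yang et al. (2023) [14], Bordelon et al. (2024) [15] and Chaintron et al. (2026) [16] obtain training limits for residual networks whose branches shrink with depth. Those limits depend on the activation function.

**Learning-Rate Rules.** Jelassi et al. (2023) [17] and Wu et al. (2026) [18] derive depth scalings from the size of the first update. Closest to us in spirit, Chizat & Netrapalli (2024) [19] relate the instantaneous speed of features to the first two spectral moments of a kernel built from Jacobians. These works determine scales. We determine the whole trajectory over finitely many steps, and prove that different architectures share it.

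## 3 Gradient Norm Equality

### 3.1 Blocks

A signal with $k$ *streams* is an $n\times k$ matrix, where $n$ is the width. Streams model positions in an image, and a fully connected network has $k=1$.

A *block* is a finite directed acyclic graph with one entering edge and one leaving edge, each carrying $k$ streams. The leaving edge belongs to the block and enters the next one. Other edges may carry any fixed number of streams.

- An **edge** $e$ maps the signal $x$ at its tail to $z=W_ex$ at its head. The $n\times n$ matrices $W_e$ are independent. Each is either *Gaussian*, with i.i.d. $N(0,1/n)$ entries, or *orthogonal*, with the Haar law. The edge has a relative learning rate $\eta_e\ge0$, and is *frozen* if $\eta_e=0$.
- A **node** $v$ concatenates its incoming signals into $z$ and computes $m=z^Tz/n$. It applies $z_i\mapsto\sigma_v(z_i,m)$ to each row and divides the resulting columns among its outgoing edges. The map $\sigma_v$ is $C^\infty$. Every derivative involving at least one differentiation in $z$ is bounded, locally uniformly in $m$.

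Nodes can copy, add and shift streams. They can apply tanh, GELU or softplus, or perform RMS normalization (smoothed near zero norm). A node without inputs emits a constant, and a Gaussian edge leaving it is a bias.

### 3.2 The Critical Mode

Place a covariance $Q$ on the entering edge and visit the nodes in order. At node $v$, let $Q_v$ be the direct sum of the incoming covariances and put
$$\bar u\sim N(0,Q_v),\qquad \sigma=\sigma_v(\bar u,Q_v),\qquad p=\partial_z\sigma_v(\bar u,Q_v).$$
An outgoing edge $e$ receives $Q_e=[E\sigma\sigma^T]_e$, where $[\cdot]_e$ is the diagonal block belonging to $e$. The value on the leaving edge is the *variance map* $\mathcal V(Q)$.

With $Q$ fixed, propagate any $k\times k$ matrix $H$ by $H_e=[E\,pH_vp^T]_e$, where $H_v$ is the direct sum over incoming edges. The value on the leaving edge is $T(H)$.

**Definition 3.1. (Gradient Norm Equality)** A block has gradient norm equality at $Q$ if:

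1. $\mathcal V(Q)=Q$, and the derivative $\mathcal V'(Q)$ has spectral radius less than $1$;
2. $1$ is an algebraically simple eigenvalue of $T$, and all other eigenvalues have modulus less than $1$.

For $k=1$, the second condition is the condition $\phi=1$ of [1].

The map $T$ preserves positive semidefinite matrices. Hence $T^l(H)\to\langle R,H\rangle P$ for some $P,R\succeq0$ with $\langle P,R\rangle=1$. Let $R_0$ be the covariance of the readout. We assume $\langle P,R_0\rangle>0$ and normalize it to $1$ by rescaling $P$ and $R$. For $k=1$, take $P=R=R_0=1$.

Propagate $P$ forward to obtain $P_e$ on every edge. Propagate $R$ backward from the leaving edge by $R_e=[E\,p^TR_vp]_e$. Here $R_v$ is the direct sum over the outgoing edges of $v$, and $P_v$ is the direct sum over its incoming edges. With $\sigma_i''$ the Hessian in $z$ of the $i$-th output, set
$$\kappa_v=E\operatorname{Tr}\big[(pP_vp^TR_v)^2\big],\qquad \beta_v=\sum_{i,j}(R_v)_{ij}\,E\operatorname{Tr}(\sigma_i''P_v\sigma_j''P_v).$$

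**Definition 3.2. (Block Constants)** Summing over the nodes and edges of one block,
$$\kappa=\sum_v\kappa_v-\sum_{e\text{ orthogonal}}\operatorname{Tr}\big[(P_eR_e)^2\big],\qquad \beta=\sum_v\beta_v,\qquad \theta=\sum_e\eta_e\langle R_e,Q_e\rangle .$$
The block is *nondegenerate* if all three are positive.

## 4 Analysis of Training Dynamics

### 4.1 Inspiration: Two Couplings

The following heuristic explains the scaling. At criticality, curvature changes a squared distance $d^2$ by about $-\beta d^4$ per block. Its total effect is of order one when $d^2\sim1/(\beta L)$.

Suppose training aligns the features with the backward signal by an amount $c$. Passing back and forth through a block applies $JJ^T$. The part of this operator that is not a multiple of the identity adds about $\kappa c^2$ to $d^2$. The two effects balance when $c\sim1/(L\sqrt{\kappa\beta})$. At this scale, all other features of the block should be of higher order.

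### 4.2 Main Theorems

Stack $L$ independent copies of the block, and let $z^l$ be the output of the $l$-th. For an input $\xi\in\mathbb R^{d\times k}$, put
$$z^0=Z+\frac{W_{\rm in}\,\xi}{\sqrt{\beta L}},\qquad f=\frac{L\sqrt{\kappa\beta}}{n}\,\langle W_{\rm out},z^L\rangle. \tag{1}$$
The matrices $Z$, $W_{\rm in}$, $W_{\rm out}$ are independent and frozen. Their rows are i.i.d. centered Gaussian with covariances $Q$, $I_d$, $R_0$.

A training run consists of *passes* $a=1,\dots,M$. Pass $a$ feeds $\xi_a$ forward, records the output $f_a$, and back-propagates. It uses the weights
$$W_e^{(a)}=W_e+\frac{\eta_e}{\theta\kappa\beta L^3}\sum_{b<a}\Lambda_{ab}\nabla_{W_e}f_b. \tag{2}$$
Each $\Lambda_{ab}$ is a fixed continuous function of $f_1,\dots,f_{a-1}$, and $\Lambda_{ab}=0$ for $b\ge a$. For SGD with losses $\ell_b$ and step $\lambda$, take $\Lambda_{ab}=-\lambda\ell_b'(f_b)$ whenever pass $b$ belongs to an earlier step than pass $a$. Momentum and test inputs are also covered. Let $g^l_a$ be the gradient of $\langle W_{\rm out},z^L\rangle$ with respect to $z^l$ in pass $a$.

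The limit involves four $M\times M$ matrices depending on the relative depth $\tau\in[0,1]$. The matrices $\Delta$ and $G$ are symmetric, $c$ is strictly lower triangular, and $D$ is lower triangular with zero row sums. With $N=cGc^T-cD\Delta-\Delta D^Tc^T$, the system is
$$\begin{aligned}
\partial_\tau\Delta_{ab}&=\tfrac12(N_{aa}+N_{bb})-N_{ab}-\tfrac12\Delta_{ab}^2, &\Delta_{ab}(0)&=\tfrac12\|\xi_a-\xi_b\|_R^2,\\
\partial_\tau c&=cDc-\Delta\circ c+\Lambda, & c(0)&=0,\\
-\partial_\tau G&=DcG+Gc^TD^T-D\Delta D^T-\Delta\circ G, & G_{ab}(1)&=1,\\
-\partial_\tau D_{ab}&=(DcD-\Delta\circ D+c\circ G)_{ab}\quad(b<a), & D(1)&=0.
\end{aligned}\tag{3}$$
Here $\Lambda$ is evaluated at the outputs $f_a^\infty=\sum_bc_{ab}(1)$.

**Theorem 4.1. (Universality)** System (3) has a unique solution on $[0,1]$. Consider any nondegenerate block with gradient norm equality, and fix the passes and $\delta>0$. For every sufficiently large $L$, with probability tending to $1$ as $n\to\infty$, the quantities
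$$|f_a-f_a^\infty|,\qquad \Big|\frac{\beta L}{2n}\|z_a^l-z_b^l\|_R^2-\Delta_{ab}(l/L)\Big|,\qquad \Big|\frac1n\langle g_a^lP,g_b^l\rangle-G_{ab}(l/L)\Big|$$
are less than $\delta$ for all $a,b\le M$ and $1\le l\le L$. (Proof: Appendix A.1–A.3)

Thus any two such networks with $k=1$ have the same limiting training losses, test predictions and feature distances. For $k>1$, the only remaining trace of the architecture is the norm $\|\cdot\|_R$ on inputs. The rates $\eta_e$ enter only through $\theta$, so training only the biases gives the same limit as training every weight.

**Theorem 4.2. (Spectrum Variance)** Let $J$ be the Jacobian of one block at initialization, at an input with i.i.d. $N(0,Q)$ rows. Put $\mathbf P=I_n\otimes P$ and $\mathbf R=I_n\otimes R$. Then, in probability,
$$\tfrac1n\operatorname{Tr}\big[(J\mathbf PJ^T\mathbf R)^2\big]\to\operatorname{Tr}\big[(T(P)R)^2\big]+\kappa .$$
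For $k=1$ and $P=R=1$, the mean and variance of the eigenvalues of $JJ^T$ converge to $\phi=T(1)$ and $\varphi=\kappa$. This holds with or without gradient norm equality. (Proof: Appendix A.4)

### 4.3 Discussion of Prerequisites

The prerequisites are Gaussian integrals over a single block. No independence or freeness of Jacobians is assumed.

Smoothness excludes ReLU and SeLU. Batch normalization is excluded because it couples examples. Fixup scaling and pre-normalized residual networks are excluded because their blocks or variances change with depth. With circular padding, the eigenvalue $1$ of $T$ need not be simple. We make no claim in these cases.

### 4.4 Components Library

For a single-stream component, define $(\phi,\kappa,\beta,\theta)$ with $P=R=1$, at the variance $q$ that the component receives. A parallel connection consists of a copying node, frozen orthogonal edges into the two components, an adding node, and a frozen orthogonal leaving edge.

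**Proposition 4.3. (Multiplication and Addition)** If component 1 is followed by component 2, then
$$\phi=\phi_1\phi_2,\quad \kappa=\phi_2^2\kappa_1+\phi_1^2\kappa_2,\quad \beta=\phi_2\beta_1+\phi_1^2\beta_2,\quad \theta=\phi_2\theta_1+\theta_2 .$$
If they are connected in parallel, then $\phi,\beta,\theta$ add and $\kappa=\kappa_1+\kappa_2+2\phi_1\phi_2$. (Proof: Appendix A.4)

Definition 3.2 gives the following library. Each of the last three components ends with a frozen orthogonal edge.

| Component | $\phi$ | $\kappa$ | $\beta$ | $\theta$ |
|---|---|---|---|---|
| Gaussian layer | $1$ | $1$ | $0$ | $\eta q$ |
| Orthogonal layer | $1$ | $0$ | $0$ | $\eta q$ |
| Activation $\psi$ | $E\psi'^2$ | $E\psi'^4-(E\psi'^2)^2$ | $E\psi''^2$ | $0$ |
| Bias of scale $s$ | $1$ | $0$ | $0$ | $\eta s^2$ |
| RMS normalization | $1/q$ | $0$ | $0$ | $0$ |

## 5 Serial Neural Networks

### 5.1 Gaussian and Orthogonal Initialization

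Consider layers $x\mapsto\psi(s_wWx+s_bb)$ with $\psi=\tanh$. For any pre-activation variance $q>0$, choose
$$s_w^2=1/E\psi'^2,\qquad s_b^2=q-s_w^2E\psi^2 .$$
The second number is positive by the Gaussian Poincaré inequality. Then $\phi=1$. Moreover $\mathcal V'=s_w^2E[\psi'^2+\psi\psi'']$ lies in $(0,1)$, because $\psi\psi''\le0$ and $E\psi^2$ increases with $q$. So Theorem 4.1 applies, with
$$\beta=s_w^4E\psi''^2,\qquad \kappa=s_w^4E\psi'^4\ \text{ (Gaussian)},\qquad \kappa=s_w^4E\psi'^4-1\ \text{ (orthogonal)}.$$

**Remark 5.1.** Suppose the output multiplier $L\sqrt{\kappa\beta}$ in (1) is replaced by $\gamma L$, and the square loss is used. Up to a change of step size, this is the same as training $f$ on labels multiplied by $\sqrt{\kappa\beta}/\gamma$. Small labels give the kernel regime (Section 7). So $\sqrt\kappa$ measures the strength of feature learning. In this limit, the entire effect of orthogonal initialization is to make the network lazier by a computable factor.

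### 5.2 Convolutions

Let $\Omega\subset\mathbb Z^r$ be a finite box. Take finitely many taps $t$, including $0$ and all signed unit vectors, with weights $v_t>0$. With zero padding and Gaussian $W_t$, a layer maps $x$ to $\tanh h$, where
$$h(i)=s_w\sum_t\sqrt{v_t}\,W_t\,x(i+t)+s_bb .$$

**Proposition 5.2.** For every $s_b>0$ there is an $s_w$ for which this block has gradient norm equality. It is nondegenerate when the $W_t$ are trained. The matrices $P,R$ are diagonal, and
$$\kappa=\sum_{i\in\Omega}(P_{ii}R_{ii})^2\,\frac{E\tanh'(h(i))^4}{\big(E\tanh'(h(i))^2\big)^2}.$$
(Proof: Appendix A.5)

So at large depth this convolutional network learns like a fully connected one whose input pixels are weighted by $R_{ii}$.

## 6 Serial-Parallel Hybrid Networks

Consider the residual block
$$x\mapsto\operatorname{RMSNorm}\big(x+sW_2\tanh(W_1x)+s_bb\big),$$
with Gaussian $W_1,W_2$ trained at unit rate and any fixed $s>0$.

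To fit Section 3.1, put frozen orthogonal matrices on the shortcuts and between the blocks. Rotating the residual stream by their cumulative products removes them again. This rotation preserves the joint law of all other weights and commutes with gradient descent. The two networks therefore have the same training law.

For a standard Gaussian argument, write
$$t_0=E\tanh^2,\quad t_1=E\tanh'^2,\quad t_2=E\tanh'^4,\quad t_3=E\tanh''^2 .$$
Choose $s_b^2=s^2(t_1-t_0)$, and put $q=1+s^2t_1$. Near $Q=1$ the variance map is constant, and $\phi=1$. Proposition 4.3 gives
$$\kappa=\frac{2s^2t_1+s^4(t_1^2+t_2)}{q^2},\qquad\beta=\frac{s^2t_3}{q},\qquad\theta=\frac{s^2(t_0+t_1)}{q}.$$
With these units, the residual network has the same limit as the plain networks of Section 5.1.

## 7 Exact Predictions

The statements below are consequences of (3). We report no experiments.

**One Step.** Let $\Lambda_{21}=\lambda$. Since $D_{11}=0$ and $G_{11}=1$, the function $\zeta=\Delta_{12}+\mathrm i\,c_{21}$ satisfies
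$$\partial_\tau\zeta=\mathrm i\lambda-\zeta^2/2 .$$
If $\xi_2=\xi_1$ and $\lambda>0$, then $\zeta=\omega\tanh(\omega\tau/2)$ with $\omega^2=2\mathrm i\lambda$. Every network covered by Theorem 4.1 therefore responds to one step with
$$f_2^\infty=\sqrt\lambda\;\frac{\sinh\sqrt\lambda+\sin\sqrt\lambda}{\cosh\sqrt\lambda+\cos\sqrt\lambda}.$$
A fixed kernel would give a response linear in $\lambda$. This one grows like $\sqrt\lambda$.

**Feature Learning.** Evaluate two inputs after that step, so that $\Lambda_{21}=\Lambda_{31}=\lambda\ne0$ and $\Lambda_{32}=0$. Then $c_{32}=0$ and
$$\partial_\tau\Delta_{23}=\tfrac12(c_{21}-c_{31})^2-\tfrac12\Delta_{23}^2 .$$
We have $c_{a1}''(0)=-\lambda\Delta_{1a}(0)$. If $\xi_2$ and $\xi_3$ lie at different distances from $\xi_1$, the first term is not identically zero. The step then strictly increases the distance between their final features.

**Trainability.** Run full-batch gradient descent on the square loss with labels $\gamma y$, and write $c=\gamma\tilde c$. The resulting system depends continuously on $\gamma$. At $\gamma=0$ it is kernel gradient descent on $y$, with
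$$\Theta_{ab}=\tfrac13(1+\rho_{ab}+\rho_{ab}^2),\qquad \rho_{ab}=\big(1+\tfrac14\|\xi_a-\xi_b\|_R^2\big)^{-1}.$$
This is a positive mixture of Gaussian kernels, so it is positive definite on inputs at positive pairwise distances. Hence any relative error is reached for all sufficiently small $\gamma>0$. The number of steps depends only on the distances, the labels and the tolerance.

## 8 Conclusion

For wide, deep stacks of a smooth nondegenerate block, gradient norm equality determines the course of training up to a choice of units and input norm. The first spectrum-moment places a network in this universality class, and the second sets how strongly it learns features. It remains open how large the width must be relative to the depth, and what replaces (3) when the critical eigenvalue is not simple.

## Appendix A: Proofs

### A.1 The Infinite-Width Limit

Put $\varepsilon=1/L$. On an edge, $x_a,r_a$ denote a row of the forward and backward signals at the tail, and $z_a,g_a$ a row of those at the head. Rows are written as column vectors. Backward signals are gradients of $\langle W_{\rm out},z^L\rangle$. Bold arrays are indexed by passes and have matrix entries. We write
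$$\sigma''\!\cdot r=\sum_ir_i\sigma_i'',\qquad \sigma_m\!\cdot r=\nabla_m\langle\sigma,r\rangle .$$
Both are symmetric matrices.

Each edge carries four arrays $\mathbf\Sigma,\mathbf G,\mathbf C,\mathbf D$. Its head has a centered Gaussian family $(u_a)$ with covariance $\mathbf\Sigma$, and its tail has one, $(w_a)$, with covariance $\mathbf G$. All these families are independent. At a node, stack the edges, so that the entries of the arrays are block diagonal, and define
$$\begin{aligned}
z_a&=u_a+\sum_{b<a}\mathbf C_{ab}g_b, & x_a&=\sigma_v(z_a,m_a), & m_a&=Ez_az_a^T,\\
r_a&=w_a+\sum_{b\le a}\mathbf D_{ab}x_b, & g_a&=\partial_z\sigma_v(z_a,m_a)^Tr_a+\mu_az_a, & \mu_a&=2E[\sigma_m(z_a,m_a)\!\cdot r_a].
\end{aligned}\tag{4}$$
On each edge, let
$$\mathbf X_{ab}=Ex_ax_b^T,\quad \mathbf Y_{ab}=Eg_ag_b^T,\quad \mathbf A_{ab}=E\frac{\partial x_a}{\partial w_b},\quad \mathbf B_{ab}=E\frac{\partial g_a}{\partial u_b}.$$
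Derivatives are taken in (4) with all deterministic coefficients held fixed. With $h_e=\eta_e\varepsilon^2/(\theta\sqrt{\kappa\beta})$, set
$$\mathbf C_{ab}=\mathbf C^0_{ab}+h_e\Lambda_{ab}\mathbf X_{ab},\qquad \mathbf D_{ab}=\mathbf D^0_{ab}+h_e\Lambda_{ab}\mathbf Y_{ab}. \tag{5}$$
On a Gaussian edge, $(\mathbf\Sigma,\mathbf G,\mathbf C^0,\mathbf D^0)=(\mathbf X,\mathbf Y,\mathbf A,\mathbf B)$. On an orthogonal edge,
$$\begin{aligned}
\mathbf C^0(I+\mathbf D^0\mathbf A)&=\mathbf A,& \mathbf\Sigma&=(I-\mathbf C^0\mathbf D^0)\mathbf X(I-\mathbf C^0\mathbf D^0)^T-\mathbf C^0\mathbf G\mathbf C^{0T},\\
\mathbf D^0(I+\mathbf C^0\mathbf B)&=\mathbf B,& \mathbf G&=(I-\mathbf D^0\mathbf C^0)\mathbf Y(I-\mathbf D^0\mathbf C^0)^T-\mathbf D^0\mathbf\Sigma\mathbf D^{0T}.
\end{aligned}\tag{6}$$
At the input, $\mathbf\Sigma_{ab}=Q+\varepsilon\xi_a^T\xi_b/\beta$ and $\mathbf C=0$. At the readout, every $g_a$ equals one independent $N(0,R_0)$ vector. The output is therefore
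$$f_a=L\sqrt{\kappa\beta}\sum_b\langle R_0,\mathbf C_{ab}\rangle. \tag{7}$$
These relations are triangular. They determine everything in the order in which the network is evaluated.

**Lemma A.1.** Fix $L$ and $M$. There is a coupling in which every signal of the network differs from $n$ i.i.d. copies of its counterpart in (4) by $o(\sqrt n)$ in norm, in probability. In particular, the outputs converge to (7), and normalized inner products at each node converge to the corresponding expectations.

*Proof.* Call the i.i.d. copies *ideal*, and write $\approx$ for a difference of $o(\sqrt n)$. We use induction along the computation.

Node operations preserve $\approx$. For the forward map this follows from the Lipschitz bound and convergence of $m$. For the product $\partial_z\sigma^Tr$, truncate the ideal $r$ at a large constant and use that $\partial_z\sigma$ is bounded and Lipschitz. The learned part of (2) has finite rank and produces the second terms in (5). The initial matrices have bounded norm with probability tending to one. It remains to show, for ideal signals, that
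$$Wx\approx z^0:=u+\mathbf C^0g,\qquad W^Tg\approx r^0:=w+\mathbf D^0x .$$

We reveal each $W$ only through products with ideal vectors, one column at a time. Given the past, the matrices are independent and have their original laws conditioned on the revealed products. If a query is almost surely a linear combination of earlier queries in the same direction, it is answered by linearity and not revealed. The Gram matrices of revealed queries thus have nonsingular limits. We treat a forward query; the backward case is symmetric.

*Gaussian edge.* Write $x=\sum_i\alpha_ix_i+x^\perp$, using the $L^2$ projection on earlier forward queries. The component of $Wx^\perp$ in the span of the earlier $g_j$ is determined by
$$\tfrac1n\langle W^Tg_j,x^\perp\rangle\to E[r_j^0x^\perp]=E[w_jx^\perp]=\sum_iE\Big[\frac{\partial x^\perp}{\partial w_i}\Big]E[g_ig_j].$$
The last equality is Gaussian integration by parts. So this component is $\approx\sum_iE[\partial x^\perp/\partial w_i]\,g_i$, also when $x^\perp=0$ almost surely. By conditioning, the remaining component is $\approx\|x^\perp\|_{L^2}\,\zeta$ for a fresh standard Gaussian vector $\zeta$. Define $u=\sum_i\alpha_iu_i+\|x^\perp\|_{L^2}\zeta$. It has the required covariances, and $Wx\approx u+\mathbf Ag$.

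*Orthogonal edge.* Query instead $x^0=x-\mathbf C^0r^0$ and $g^0=g-\mathbf D^0z^0$. By the left-hand equations of (6) and integration by parts, $x^0$ is uncorrelated with all $w$, and $g^0$ with all $u$. Since $(I-\mathbf C^0\mathbf D^0)x=x^0+\mathbf C^0w$, the second moments of $x^0$ are $\mathbf\Sigma$. Likewise those of $g^0$ are $\mathbf G$.

Inductively, the revealed information is $Wx_i^0\approx u_i$ and $Ww_j\approx g_j^0$, and $W$ is Haar between the orthogonal complements. A new $x^0$ has asymptotically no component along the $w_j$. Its projection on the $x_i^0$ is mapped to the same combination of the $u_i$. Its remainder is mapped to a uniformly distributed vector of the same length in a subspace of bounded codimension. That vector is $\approx$ a multiple of a fresh standard Gaussian vector. Hence $Wx^0\approx u$. Finally, $Wr^0\approx g$ for earlier passes, so $Wx\approx u+\mathbf C^0g$.

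Each fresh Gaussian vector belongs to one end of one edge, which gives the stated independence. ∎

### A.2 Expansion of One Block

On each edge write
$$\mathbf\Sigma_{ab}=Q_e+\varepsilon\mathbf S_{ab},\quad q_a=\mathbf S_{aa},\quad \mathbf K_{ab}=\mathbf S_{ab}-\tfrac12(q_a+q_b),\quad \mathbf C=\varepsilon\mathbf c,\quad s_a=\sum_b\mathbf D_{ab}.$$
The forward half of pass $a$ computes row $a$ of $\mathbf S,\mathbf c$. The backward half computes row $a$ of $\mathbf G,\mathbf D$. Call these data *$B$-bounded* if their entries have norm at most $B$ and $|s_a|\le B\varepsilon^{3/4}$.

On the edges between blocks, define the scalar arrays
$$K=\langle R,\mathbf K\rangle,\qquad \hat c=\langle R,\mathbf c\rangle,\qquad G=\langle P,\mathbf G\rangle,\qquad \hat D=\langle P,\mathbf D\rangle .$$
For $\varepsilon^{1/4}\le\varrho=O(1)$, call the data in a block *$\varrho$-aligned* if, on each of its edges,
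$$q_a,\quad \mathbf K-KP_e,\quad \mathbf c-\hat cP_e,\quad \mathbf G-GR_e,\quad \mathbf D-\hat DR_e\quad\text{are }O(\varrho).$$
Here $K,\hat c$ are read on the entering edge and $G,\hat D$ on the leaving edge. Bounded data are always $1$-aligned.

With $\hat N=\hat cG\hat c^T+\hat c\hat DK+K\hat D^T\hat c^T$, define two polynomials for each scalar array:

| Array | $F_1$ | $F_2$ |
|---|---|---|
| $K_{ab}$ | $\hat N_{ab}-\frac12(\hat N_{aa}+\hat N_{bb})$ | $\frac12K_{ab}^2$ |
| $\hat c$ | $\hat c\hat D\hat c$ | $K\circ\hat c$ |
| $G$ | $\hat DK\hat D^T+\hat D\hat cG+G\hat c^T\hat D^T$ | $K\circ G$ |
| $\hat D$ below the diagonal | $\hat D\hat c\hat D$ | $K\circ\hat D+\hat c\circ G$ |

**Lemma A.2.** Consider one half of pass $a$ crossing one block. Suppose that the incoming row, and all earlier data in the block, are $B$-bounded, and that $\Lambda$ is bounded. Error constants may depend on these bounds.

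(a) Up to errors $O(\sqrt\varepsilon)$, the forward half acts by
$$q_a\mapsto\mathcal V'q_a,\qquad \mathbf K_{ab}\mapsto T\mathbf K_{ab}+\mathcal A(q_a-q_b),\qquad \mathbf c_{ab}\mapsto T\mathbf c_{ab},$$
and the backward half acts by $T^*$ on $\mathbf G_{ab}$ and on $\mathbf D_{ab}$, $b<a$. Moreover $s_a\mapsto\mathcal Ws_a+O(\varepsilon)$. Here $\mathcal A,\mathcal W$ are fixed linear maps, and $\mathcal W$ has spectral radius less than $1$. Boundedness and alignment pass from the incoming row to the internal edges, up to constant factors.

(b) If the data are $\varrho$-aligned, each scalar changes in the direction of propagation by
$$\varepsilon(\kappa F_1+\beta F_2)+O(\varepsilon\varrho).$$
The array $\hat c$ receives the additional term $\varepsilon\Lambda/\sqrt{\kappa\beta}$.

*Proof.* We first work at one node. For random variables, $O(\cdot)$ holds in every $L^r$ with $r<\infty$. This is legitimate because all variables in (4), and their derivatives, have polynomial growth in the Gaussians.

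Write $\sigma(u)$ and $p(u)$ for values at $m=Q_v$, and $p(z_a)$ for $\partial_z\sigma_v(z_a,m_a)$. Symbols without arguments are evaluated at $u_1$ in random expressions, and at $\bar u$ inside expectations.

**Preliminaries.** We use Gaussian interpolation, which is valid also for singular covariances:
$$\frac d{dt}EF\big(N(0,\Sigma_t)\big)=\tfrac12\langle\dot\Sigma_t,E\nabla^2F\rangle .$$
It has two consequences. First, expectations of functions of $(u_a)$ have Taylor expansions in $\varepsilon\mathbf S$ around the law in which every $u_a$ equals $\bar u$. Second, $y_a=(u_a-u_1)/\sqrt\varepsilon$ has bounded covariance, and its covariance with $u_1$ is $O(\sqrt\varepsilon)$. So in expectations we may replace $u_1$ by a $\bar u$ independent of $y$, at a cost $O(\sqrt\varepsilon)$. Under alignment,
$$Ey_ay_b^T=(K_{ab}-K_{a1}-K_{1b})P_v+O(\varrho). \tag{8}$$
The terms $K_{a1}$ and $K_{1b}$ will drop out, either in differences or because the row sums of $\hat D$ are $O(\varrho)$.

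We have $z_a=u_a+O(\varepsilon)$ and $m_a=Q_v+O(\varepsilon)$. Hence $r_a=w_a+\sum_j\mathbf D_{aj}\sigma(u_j)+O(\varepsilon)$, and
$$\mu_a=2E[\sigma_m\!\cdot(s_a\sigma)]+O(\varepsilon)=O(\varepsilon^{3/4}). \tag{9}$$
Expanding $\sigma(u_j)$ around $u_1$ gives
$$g_a=p(u_a)^Tw_a+\sqrt\varepsilon\sum_jp^T\mathbf D_{aj}\,p\,y_j+O(\varepsilon^{3/4}). \tag{10}$$
Since $w$ is centered and independent of $u$, it follows that
$$z_a=u_a+\varepsilon\sum_j\mathbf c_{aj}p^Tw_j+O(\varepsilon^{3/2}),\qquad m_a=Q_v+\varepsilon q_a+O(\varepsilon^{3/2}). \tag{11}$$
For a bounded deterministic matrix $H$, (11) and interpolation give
$$E[p(z_a)Hp(z_b)^T]=E[pHp^T]+\varepsilon\sum_{i,j}(\mathbf K_{ab})_{ij}E[\partial_ip\,H\,\partial_jp^T]+O(\varepsilon\varrho). \tag{12}$$
Indeed, the term linear in $w$ has mean zero, and the terms containing $q$ are $O(\varepsilon\varrho)$. If $H=hP_v+O(\varrho)$, pairing the second term with $R_v$ gives $\varepsilon\beta_vhK_{ab}+O(\varepsilon\varrho)$. The same statements hold with $p$ transposed and $P_v,R_v$ exchanged, and with $u$ in place of $z$.

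**Variances.** Put $\mathcal M(q)=E\big[(\tfrac12\sigma''[q]+\sigma_m[q])\sigma^T\big]$, where brackets denote contraction with $q$. By (11),
$$\mathbf X_{ab}=E\sigma\sigma^T+\varepsilon\big(E\,p\mathbf S_{ab}p^T+\mathcal M(q_a)+\mathcal M(q_b)^T\big)+O(\varepsilon^{3/2}).$$
For $a=b$, the bracket is the derivative of the node's variance map. Subtracting the diagonal terms gives the rule
$$\mathbf K_{ab}\mapsto E\,p\mathbf K_{ab}p^T+\tfrac12(\mathcal M-\mathcal M^T)(q_a-q_b).$$

**Distances.** Write $x_a-x_b=I_1+I_2$, where $I_1=\sigma_v(u_a,m_a)-\sigma_v(u_b,m_b)$. Then
$$I_2=\varepsilon\sum_i\big(p(u_a)\mathbf c_{ai}-p(u_b)\mathbf c_{bi}\big)g_i+O(\varepsilon^2).$$
In $E\,I_1^TR_vI_1$, we may replace $m_a,m_b$ by $Q_v$ at a cost $O(\varepsilon^2\varrho)$. This holds because $m-Q_v=O(\varepsilon\varrho)$, while its coefficient vanishes when $u_a=u_b$ and so has mean $O(\varepsilon)$. Interpolation to second order now gives
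$$E\,I_1^TR_vI_1=-2\varepsilon\langle E\,p^TR_vp,\mathbf K_{ab}\rangle-\varepsilon^2\beta_vK_{ab}^2+O(\varepsilon^2\varrho).$$
Next, $I_1=\sqrt\varepsilon\,p(y_a-y_b)+O(\varepsilon)$, and $I_1$ is exactly uncorrelated with the contribution of the first term of (10) to $I_2$. Using (8) and (10),
$$\begin{aligned}
E\,I_1^TR_vI_2&=\varepsilon^2\kappa_v\sum_{i,j}(\hat c_{ai}-\hat c_{bi})\hat D_{ij}(K_{ja}-K_{jb})+O(\varepsilon^2\varrho),\\
E\,I_2^TR_vI_2&=\varepsilon^2\kappa_v\sum_{i,j}(\hat c_{ai}-\hat c_{bi})G_{ij}(\hat c_{aj}-\hat c_{bj})+O(\varepsilon^2\varrho).
\end{aligned}$$
Add the three contributions, counting the cross term twice, and divide by $-2\varepsilon$. This yields the increment $\varepsilon(\kappa_vF_1+\beta_vF_2)$ for $K$.

**Forward responses.** Differentiating (4),
$$\frac{\partial g_i}{\partial w_b}=\delta_{ib}\,p(z_b)^T+\varepsilon(\sigma''\!\cdot w_i)\mathbf c_{ib}p^T+\varepsilon\sum_jp^T\mathbf D_{ij}\,p\,\mathbf c_{jb}p^T+O(\varepsilon^{3/2}).$$
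Multiply by $p(z_a)\mathbf c_{ai}$, sum over $i$ and take expectations. The term linear in $w$ vanishes, so
$$\mathbf A_{ab}/\varepsilon=E[p(z_a)\mathbf c_{ab}p(z_b)^T]+\varepsilon\sum_{i,j}E[p\,\mathbf c_{ai}p^T\mathbf D_{ij}\,p\,\mathbf c_{jb}p^T]+O(\varepsilon^{3/2}).$$
Pairing with $R_v$ and using (12) gives the increment for $\hat c$.

**Gradient correlations.** Split $g_a$ into its even and odd parts under $w\mapsto-w$. Even and odd parts are uncorrelated. By (10), the even part is
$$\sqrt\varepsilon\sum_jp^T\mathbf D_{aj}\,p\,y_j+O(\varepsilon^{3/4}).$$
Substituting (11) into (4), the odd part is
$$p(u_a)^Tw_a+\varepsilon\sum_{j,i}p^T\mathbf D_{aj}\,p\,\mathbf c_{ji}p^Tw_i+O(\varepsilon\varrho).$$
Pair $\mathbf Y_{ab}$ with $P_v$. Up to $O(\varepsilon\varrho)$, the even parts contribute $\varepsilon\kappa_v(\hat DK\hat D^T)_{ab}$. The odd parts contribute
$$\langle P_v,E[p(u_a)^T\mathbf G_{ab}p(u_b)]\rangle+\varepsilon\kappa_v(\hat D\hat cG+G\hat c^T\hat D^T)_{ab}.$$
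With (12), this gives the increment for $G$.

**Backward responses.** We have
$$\frac{\partial g_a}{\partial u_b}=\big(\sigma''(z_a,m_a)\!\cdot r_a+\mu_a\big)\frac{\partial z_a}{\partial u_b}+p(z_a)^T\sum_j\mathbf D_{aj}\,p(z_j)\frac{\partial z_j}{\partial u_b}, \tag{13}$$
$$\frac{\partial z_j}{\partial u_b}=\delta_{jb}I+\varepsilon\mathbf c_{jb}(\sigma''\!\cdot w_b)+\varepsilon\sum_i\mathbf c_{ji}p^T\mathbf D_{ib}\,p+O(\varepsilon^{3/2}).$$
For $b<a$, dropping the centered terms linear in $w$,
$$\mathbf B_{ab}=E[p(z_a)^T\mathbf D_{ab}p(z_b)]+\varepsilon E[(\sigma''\!\cdot w_a)\mathbf c_{ab}(\sigma''\!\cdot w_b)]+\varepsilon\sum_{j,i}E[p^T\mathbf D_{aj}\,p\,\mathbf c_{ji}p^T\mathbf D_{ib}\,p]+O(\varepsilon^{3/2}).$$
Paired with $P_v$, the last two terms give $\varepsilon\beta_v\hat c_{ab}G_{ab}$ and $\varepsilon\kappa_v(\hat D\hat c\hat D)_{ab}$. With (12), this is the increment for $\hat D$.

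**Row sums.** Sum (13) over $b$, and use $\sum_b\partial z_j/\partial u_b=I+O(\varepsilon)$, interpolation and (9). This gives
$$\sum_b\mathbf B_{ab}=E\big[p^Ts_ap+\sigma''\!\cdot(s_a\sigma)+2\sigma_m\!\cdot(s_a\sigma)\big]+O(\varepsilon).$$
For symmetric $s_a$, the expectation is the gradient of $E[\sigma^Ts_a\sigma]$ with respect to $Q_v$. For general $s_a$, its antisymmetric part is $E[p^Ts_a^{\rm anti}p]$.

The composite map $\mathcal W$ is therefore block triangular. Its diagonal blocks are $\mathcal V'^*$ on symmetric matrices and $T^*$ on antisymmetric matrices. Both have spectral radius less than $1$, since the simple eigenvalue $1$ belongs to the symmetric matrix $R$.

**Edges.** A Gaussian edge changes nothing except through (5). On an orthogonal edge, (6) gives
$$\begin{aligned}
\mathbf\Sigma&=\mathbf X-\mathbf{CDX}-\mathbf X\mathbf D^T\mathbf C^T-\mathbf{CG}\mathbf C^T+O(\varepsilon^{5/2}), & \mathbf C^0&=\mathbf A-\mathbf{CDC}+O(\varepsilon^{5/2}),\\
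\mathbf G&=\mathbf Y-\mathbf{DCG}-\mathbf G\mathbf C^T\mathbf D^T-\mathbf{D\Sigma}\mathbf D^T+O(\varepsilon^{3/2}), & \mathbf D^0&=\mathbf B-\mathbf{DCD}+O(\varepsilon^{3/2}).
\end{aligned}$$
The row-sum bound gives $\mathbf{DX}=O(\varepsilon^{3/4})$ and $\mathbf{D\Sigma}\mathbf D^T=\varepsilon\mathbf{DS}\mathbf D^T+O(\varepsilon^{3/2})$. So all corrections are within the errors of (a).

In $\langle R_e,\mathbf K_{ab}\rangle$, the contribution of the constant part $Q_e$ of $\mathbf X$ cancels. Each of the four scalars thus changes by $-\varepsilon\operatorname{Tr}[(P_eR_e)^2]F_1+O(\varepsilon\varrho)$. Finally, (5) adds $(h_e/\varepsilon)\Lambda\langle R_e,Q_e\rangle+O(\varepsilon^2)$ to $\hat c$, and $O(\varepsilon^2)$ to $\mathbf D$.

**Summation.** With $\varrho=1$, the formulas above give (a), by composing nodes in order. For (b), the leading terms telescope exactly. Indeed, for every block-diagonal $H$, the definition of $R_e$ gives
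$$\sum_{e\text{ out of }v}\langle R_e,[E\,pHp^T]_e\rangle=\sum_{e\text{ into }v}\langle R_e,H_e\rangle,$$
and the same holds backward with $P_e$. The increments sum to the constants of Definition 3.2. The backward half crosses the entering edge instead of the leaving edge, but these are copies of each other. ∎

### A.3 Proof of Theorem 4.1

Consider the system with right-hand sides $\kappa F_1+\beta F_2$, and with the source $\Lambda/\sqrt{\kappa\beta}$ for $\hat c$. It runs forward for $K,\hat c$ and backward for $G,\hat D$, with $\hat D$ having zero row sums. The substitution
$$\Delta=-\beta K,\qquad c=\sqrt{\kappa\beta}\,\hat c,\qquad D=\sqrt{\kappa/\beta}\,\hat D$$
turns it into (3), including the boundary conditions.

We prove the following by induction over half-passes. The new row is bounded uniformly in $l$ and large $L$. For some $\rho<1$, it is aligned to within $\varepsilon^{1/4}+\rho^l$ for a forward half and $\varepsilon^{1/4}+\rho^{L-l}$ for a backward half. Its scalars converge uniformly to the solution of this system.

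**Forward half.** By induction and (7), the coefficients $\Lambda_{ab}$ converge. Row $a$ of the forward equations is a polynomial initial value problem whose coefficients come from earlier passes. Let $[0,\tau_0]$ be an interval on which it has a solution. Fix a large $B$, and stop at the first block where the new row is not $B$-bounded.

Before stopping, Lemma A.2(a) applies. Consider $q_a$ together with the components of $\mathbf K_{ab}$ and $\mathbf c_{ab}$ in the kernel of $\langle R,\cdot\rangle$. They obey a triangular linear recursion with spectral radius less than $1$, forced by the earlier $q_b$ and by errors $O_B(\sqrt\varepsilon)$. After increasing $\rho$ if necessary, they are bounded by $C\rho^l+O_B(\varepsilon^{1/4})$, with $C$ independent of $B$. This proves alignment.

By Lemma A.2(b), the scalars follow an Euler scheme with total error
$$O_B\Big(\varepsilon\sum_l(\varepsilon^{1/4}+\rho^l+\rho^{L-l})\Big)\to0 .$$
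Gronwall's inequality gives uniform convergence up to the stopping point. The row is thus bounded by a constant independent of $B$, plus $o(1)$. For $B$ large and then $L$ large, no stopping occurs on $[0,\tau_0]$.

Since $-2\varepsilon K_{ab}=E\,(u_a-u_b)^TR(u_a-u_b)\ge0$, the limit satisfies $\Delta_{ab}\ge0$. The term $(cDc)_{ab}$ is linear in row $a$ of $c$, with coefficients from earlier passes, and $-\Delta_{ab}c_{ab}$ is a damping term. So this row is bounded independently of $\tau_0$. Given that bound, the nonnegative entries $\Delta_{ab}$ satisfy
$$\partial_\tau\Delta_{ab}\le C\big(1+\max_j\Delta_{aj}\big).$$
Hence the solution cannot blow up, and we may take $\tau_0=1$.

**Backward half.** The equations for $(G_{ab},D_{ab})_{b<a}$ are linear, with coefficients already determined. Then $G_{aa}$ is obtained by integration. So the solution exists and is unique on $[0,1]$.

On the last edge, $\mathbf G_{ab}=R_0$ and $\mathbf D=O(\varepsilon^2)$. Repeat the stopping argument with $T^*$, starting from $l=L$. Lemma A.2(a) gives $s_a=O_B(\varepsilon)$, so the bound $|s_a|\le B\varepsilon^{3/4}$ is never violated for large $L$. Alignment of $\mathbf D_{aa}$ follows from $\mathbf D_{aa}=s_a-\sum_{b<a}\mathbf D_{ab}$. This completes the induction.

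At $l=L$, forward alignment, (7) and $\langle P,R_0\rangle=1$ give $f_a\to\sum_bc_{ab}(1)$. Also $z_a-z_b=u_a-u_b+O(\varepsilon)$ and $\mathbf Y=\mathbf G+O(\varepsilon)$. These give the limits for distances and gradient correlations. Lemma A.1 transfers all three limits to the network. ∎

### A.4 Proofs of Theorem 4.2 and Proposition 4.3

Holding the moments $m$ fixed changes $J$ by a matrix of bounded rank. With probability tending to one, both Jacobians have bounded norm. We may therefore hold the moments fixed.

Draw $y$ with i.i.d. $N(0,P)$ rows. Compute $Jy$ by a forward sweep, and then $t=J^T\mathbf RJy$ by a backward sweep. Concentration of Gaussian quadratic forms gives
$$\tfrac1nt^T\mathbf Pt-\tfrac1n\operatorname{Tr}\big[(J\mathbf PJ^T\mathbf R)^2\big]\to0 .$$

The proof of Lemma A.1 applies to these sweeps, preceded by the ordinary forward pass. No forward query follows a backward one, so $\mathbf C=0$. On edge $e$, the tangent signal $u$ is Gaussian with covariance $P_e$ and is independent of the ordinary signal. For $k=1$, this already gives $\frac1n\operatorname{Tr}JJ^T\to T(1)$.

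By backward induction, the response $\mathbf D$ to the tangent signal is $R_e$, and the response to the ordinary signal is zero. So at a node $g=p^T(w+R_vp\,u)$, and
$$\sum_{e\text{ into }v}\langle P_e,\mathbf Y_e\rangle=\sum_{e\text{ out of }v}\langle P_e,\mathbf G_e\rangle+\kappa_v .$$
On a Gaussian edge $\mathbf G_e=\mathbf Y_e$. On an orthogonal edge $\mathbf G_e=\mathbf Y_e-R_eP_eR_e$. The leaving edge starts with $\mathbf Y=R\,T(P)R$. Summing over the block proves Theorem 4.2.

For Proposition 4.3, note that $\kappa,\beta,\theta$ are homogeneous in $(P,R)$ of degrees $(2,2)$, $(2,1)$ and $(0,1)$. In a serial connection, component 1 sees $R=\phi_2$ and component 2 sees $P=\phi_1$. This gives the first set of rules.

In a parallel connection, both components see $P=R=1$. The two new nodes each add $(\phi_1+\phi_2)^2$ to $\kappa$. The three new edges subtract $\phi_1^2$, $\phi_2^2$ and $(\phi_1+\phi_2)^2$. None of them contributes to $\beta$ or $\theta$. ∎

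### A.5 Proof of Proposition 5.2

The block consists of a copying node, the edges $W_t$ and the bias, a node that shifts, adds and applies tanh, and a frozen orthogonal leaving edge. The last edge can be absorbed into the next layer or the readout.

The diagonal of $Q$ evolves autonomously. The function $q\mapsto E\tanh^2(\sqrt q\,\zeta)$, with $\zeta\sim N(0,1)$, is increasing and concave. Indeed, its derivative is
$$E\Big[\zeta^2\,\frac{\tanh x}{x}\,\tanh'x\Big]_{x=\sqrt q|\zeta|},$$
which is positive and decreasing in $q$. So the diagonal map is monotone, concave, bounded and positive at zero. It has a unique fixed point, which depends continuously on $s_w$. Brouwer's theorem, applied to covariances with this diagonal, gives a fixed point $Q$.

For $H$ extended by zero outside $\Omega$,
$$T(H)_{ij}=s_w^2\,E[\tanh'h(i)\tanh'h(j)]\sum_tv_tH_{i+t,j+t}.$$
Thus $T$ preserves each offset $j-i$. On diagonal matrices it is a primitive nonnegative matrix. Its Perron eigenvalue tends to $0$ as $s_w\to0$. It tends to infinity as $s_w\to\infty$, since $\operatorname{Var}h(i)=O(s_w^2)$ keeps $E\tanh'(h(i))^2$ at least of order $1/s_w$. Choose $s_w$ so that the eigenvalue equals $1$, with positive eigenvector $(P_{ii})$.

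Fix a nonzero offset. By Cauchy–Schwarz, $T$ maps the array $\sqrt{P_{ii}P_{jj}}$ to an array that is entrywise no larger. The inequality is strict at a pair for which some tap sends exactly one of $i,j$ outside $\Omega$, and such a pair exists. The matrix for this offset is nonnegative and irreducible, so its spectral radius is less than $1$. This proves condition 2 of Definition 3.1.

The derivative $\mathcal V'$ is block triangular, and its blocks for nonzero offsets are those of $T$. Its diagonal block is obtained from that of $T$ by replacing $E\tanh'^2$ with the smaller positive number $E[\tanh'^2+\tanh\tanh'']$. This proves condition 1.

The copying node contributes $\operatorname{Tr}[(PR)^2]$ to $\kappa$, which cancels the leaving edge. The tanh node gives the stated formula, by $T(P)=P$. Since $P$ and $R$ have positive diagonals and $\tanh''\not\equiv0$, the constants $\kappa,\beta,\theta$ are positive. ∎
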